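\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\threebar}[1]{|\!|\!|#1|\!|\!|}

\title{On marginal growth rates of moments of matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the $L^p$ norm $a_n$ of a product of $n$ independent, identically distributed $d\times d$ matrices whose law is normalised to have $p$-radius $1$. We assume no irreducibility, invertibility or positivity, and no moment beyond the $p$th. In the worst-case setting $p=\infty$ this sequence is known to be able to grow with any non-negative exponent, or with no well-defined exponent. We prove that for $2\leq p<\infty$ it is always comparable to $n^\gamma$, where $\gamma$ is a sum of at most $d-1$ terms from $\{\frac1p,\frac12,1\}$. The threshold $2$ is sharp, since the power law fails for every $1<p<2$ already for three matrices of dimension three. For every $1<p<\infty$ and every $d$ we determine exactly which exponents occur, and we characterise the boundedness of $(a_n)$ by a semisimplicity condition.
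\end{abstract}
\maketitle

\section{Introduction and overview}

Let $1<p<\infty$, let $\mu$ be a Borel probability measure on the real $d\times d$ matrices such that $\int\|A\|^p\,d\mu(A)<\infty$, and let $A_1,A_2,\ldots$ be independent with law $\mu$. The \emph{$p$-radius} of $\mu$ is
\[\varrho_p(\mu)=\lim_{n\to\infty}\left(\E\|A_n\cdots A_1\|^p\right)^{\frac1{np}}=\inf_{n\geq1}\left(\E\|A_n\cdots A_1\|^p\right)^{\frac1{np}}.\]
When $\mu$ is uniform on a finite set, the expectation is the average over all products of length $n$. The $p$-radius governs the $L^p$ theory of refinement equations \cite{Ji95} and the $p$th mean stability of randomly switched linear systems \cite{OM13}, and its logarithm is a normalisation of the pressure of a matrix product \cite{FK11}. Replacing the average by a maximum gives the joint spectral radius, which we regard as the case $p=\infty$.

If $\varrho_p(\mu)>0$ then we may rescale the matrices so that $\varrho_p(\mu)=1$. What remains is the subexponential sequence
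\begin{equation}\label{eq:an}a_n:=\left(\E\|A_n\cdots A_1\|^p\right)^{\frac1p}.\end{equation}
Adapting the terminology of Varney and Morris \cite{VM22}, we call it the \emph{$L^p$ marginal instability rate sequence} of $\mu$. For a single matrix the Jordan normal form shows that $a_n$ is comparable to an integer power of $n$. The basic problem is to decide how much of this rigidity survives when there is more than one matrix.

For $p=\infty$ very little survives. Jungers, Protasov and Blondel \cite[Problem 1]{JPB08} asked whether the rate is always an integer power. Non-integer exponents occur for compact sets \cite{GZ01} and for pairs \cite{PJ15,VM22}, and Morris \cite{Mo22} showed that $\log a_n/\log n$ need not converge. Varney and Morris asked which regularity properties all rates share, and which exponents arise from finite sets. Colbrook and Stepaniants \cite[Theorem 3.1]{CS26} recently answered the second question: every non-negative exponent arises.

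For finite $p$ less has been known. Irreducible finite sets have bounded rates \cite{FK11,Pr08}, which leads to the general bound $O(n^{d-1})$. When $p$ is an even integer the problem reduces to the powers of the single matrix $\E A_1^{\otimes p}$. The closest earlier work for other $p$ is that of Damek and Zienkiewicz \cite{DZ18} and Damek and Matsui \cite{DM21} on stochastic recurrence equations. For triangular $2\times2$ matrices, under additional moment and non-arithmeticity hypotheses, their analysis yields the three rates $n^{1/p}$, $n^{1/2}$ and $n$.

Our main result, Theorem \ref{th:large}, is that for $2\leq p<\infty$ these three rates generate all others. For every $\mu$ with $\varrho_p(\mu)=1$ there exist $C>0$ and integers $k_1,k_2,k_3\geq0$ with $k_1+k_2+k_3\leq d-1$ such that
\[C^{-1}n^{\gamma}\leq a_n\leq Cn^\gamma\quad\text{for all }n\geq1,\qquad\text{where}\quad\gamma=\frac{k_1}p+\frac{k_2}2+k_3.\]
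For $1<p<2$ the power law is false, even for finite sets, but the exponents are still constrained. In Theorem \ref{th:exponents} we show that for every $1<p<\infty$ the exponents which occur in dimension $d$ are exactly the sums of at most $d-1$ elements, repetitions allowed, of
\begin{equation}\label{eq:Lambda}\Lambda_p:=\begin{cases}\{\frac1p,\frac12,1\}&\text{if }2\leq p<\infty,\\[2pt] [\frac12,\frac1p]\cup\{1\}&\text{if }1<p<2.\end{cases}\end{equation}

The main difficulty is the one identified in \cite[\S7]{VM22} for $p=\infty$: the off-diagonal blocks of a triangular product may cancel. We handle it by working in the algebra generated by the matrices. Each of the three mechanisms of growth corresponds to a nilpotent ideal of this algebra, and $\gamma$ is read off from the products of these ideals which do not vanish.

The article is organised as follows. Section \ref{se:prelim} contains notation, examples and elementary lemmas. In \S\ref{se:bounded} we characterise the bounded rates, and in \S\ref{se:weighted} we obtain asymptotic expansions for certain weighted first and second moments. The ranges $p\geq2$ and $p<2$ are treated in \S\ref{se:large} and \S\ref{se:small} respectively, and \S\ref{se:examples} constructs the examples which show that the lists of exponents are exact.

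\section{Preliminaries}\label{se:prelim}

\subsection{Fundamental definitions and notation}
Unless stated otherwise we fix $p\in(1,\infty)$ and a measure $\mu$ on $M_d(\R)$ with finite $p$th moment and $\varrho_p(\mu)=1$. Thus $a_n\geq1$ and $a_n^{1/n}\to1$. We write $\|\cdot\|$ for Euclidean norms and operator norms, and $\|Y\|_p:=(\E\|Y\|^p)^{1/p}$. Put $X_n:=A_n\cdots A_1$ and $X_0:=\Id$. A \emph{product of length $n$} is a random matrix with the law of $X_n$, primes denote independent copies, and $A$ has law $\mu$.

The letters $C,c$ denote positive constants which do not depend on the lengths of products. When a product is cut into $L$ pieces, any dependence on $L$ is shown by a subscript. We write $x_n\lesssim y_n$ if $x_n\leq Cy_n$ for all $n\geq1$, and $x_n\simeq y_n$ if also $y_n\lesssim x_n$.

Let $\A\subseteq M_d(\R)$ be the unital algebra generated by $\supp\mu$, and fix a basis $(b_i)$ of $\A$. Ideals are two-sided. A \emph{representation} is a unital homomorphism $\pi\colon\A\to\End(V)$ with $V$ a finite-dimensional Euclidean space; we sometimes refer to it by $V$. A quotient of $\A$ by an ideal is regarded as a representation by left multiplication. We put $a_n(\pi):=\|\pi(X_n)\|_p$, so that $a_n(\pi)\lesssim a_n$.

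\begin{definition}
A representation $\pi$ is \emph{bounded} if $\sup_na_n(\pi)<\infty$, \emph{contracting} if $a_n(\pi)\to0$, and \emph{critical} if it is irreducible and not contracting.
\end{definition}

By submultiplicativity, $a_n(\pi)$ decays exponentially if $\pi$ is contracting, and otherwise $a_n(\pi)\geq1$ for all $n$. There are finitely many critical representations up to isomorphism, and we fix one from each class.

\subsection{Three fundamental examples}
Consider the uniform measures on the sets
\[\left\{\begin{pmatrix}1&1\\0&1\end{pmatrix}\right\},\qquad\left\{\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}\right\},\qquad\left\{2^{\frac1p}\begin{pmatrix}1&0\\0&0\end{pmatrix},\ 2^{\frac1p}\begin{pmatrix}0&1\\0&1\end{pmatrix}\right\}.\]
The first has a drift, and $a_n\simeq n$. The second is a simple random walk, and $a_n\simeq n^{1/2}$. In the third, a nonzero product switches at most once, from the second matrix to the first. There are $n+1$ such products, each contributing a quantity of order one to $a_n^p$, so $a_n\simeq n^{1/p}$.

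\subsection{Miscellaneous lemmas}
\begin{lemma}\label{le:insert}
There exist $m_0$ and $C$ such that $\|f(x)\|\leq C\|x\|\sum_{k=0}^{m_0}\|f(X_k)\|_p$ for every $x\in\A$ and every linear map $f$ from $\A$ to a normed space.
\end{lemma}
\begin{proof}
Choose $m_0$ so that the supports of $X_0,\ldots,X_{m_0}$ span $\A$. Then $f\mapsto\sum_k\|f(X_k)\|_p$ is a norm on $\A^*$. This proves the scalar case, and the general case follows from the Hahn--Banach theorem.
\end{proof}

The next lemma is a moment version of \cite[Proposition 3.3]{VM22}.
\begin{lemma}\label{le:ext}
Let $\pi=\left(\begin{smallmatrix}\pi'&F\\0&\pi''\end{smallmatrix}\right)$ be a representation. Then
\[a_n(\pi)\lesssim a_n(\pi')+a_n(\pi'')+\sum_{k=1}^na_{n-k}(\pi')a_{k-1}(\pi'').\]
If $p\geq2$ and $\sigma$ is any representation, the same inequality holds with $a_n(\tau)$ replaced throughout by $(\E[\|\tau(X_n)\|^{p-1}\|\sigma(X_n)\|])^{1/(p-1)}$.
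\end{lemma}
\begin{proof}
We have $F(X_n)=\sum_k\pi'(A_n\cdots A_{k+1})F(A_k)\pi''(A_{k-1}\cdots A_1)$. Apply Minkowski's inequality and independence, using in the second case the submultiplicativity of $\|\sigma(\cdot)\|$.
\end{proof}

In particular, extensions of contracting representations are contracting. If $\pi'$ is contracting then $a_n(\pi)\lesssim1+\max_{m\leq n}a_m(\pi'')$, and likewise with $\pi'$ and $\pi''$ exchanged. Every representation $V$ has a largest contracting invariant subspace $V_1$, and a smallest invariant subspace $V_2\supseteq V_1$ such that $V/V_2$ is contracting. We call $V_2/V_1$ the \emph{core} of $V$. It has no nonzero contracting subrepresentation or quotient.

The following fact is standard for finite sets \cite{FK11,Pr08}, and has the usual proof.
\begin{lemma}\label{le:irr}
Irreducible representations are bounded. Consequently $a_n\lesssim n^{d-1}$.
\end{lemma}
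\begin{proof}
If $\pi$ is irreducible then by compactness $\sup_{\|z\|\leq1}\|x\pi(z)y\|\geq c\|x\|\|y\|$ for all $x,y\in\End(V)$. Lemma \ref{le:insert} gives $a_n(\pi)a_m(\pi)\leq C\sum_{k\leq m_0}a_{n+m+k}(\pi)\leq C'a_{n+m}(\pi)$. If some $a_n(\pi)$ exceeded $C'$ then $a_{jn}(\pi)$ would grow exponentially in $j$, which is impossible. The last statement follows from Lemma \ref{le:ext}.
\end{proof}

For irreducible finite sets the invariant norms below are of the type constructed by Protasov \cite{Pr08}.
\begin{lemma}\label{le:average}
Let $\tau$ and $\pi$ be bounded representations on $W$ and $V$.
\begin{enumerate}[(i)]
\item If $\tau$ has no nonzero contracting subrepresentation then $\|\tau(X_n)x\|_p\geq c\|x\|$ for all $n\geq0$ and all linear maps $x$ into $W$. If $\pi$ has no nonzero contracting quotient then $\|x\pi(X_n)\|_p\geq c\|x\|$ for all $n\geq0$ and all linear maps $x$ defined on $V$.
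\item Let $g\colon\Hom(V,W)\to[0,\infty)$ be continuous and positively homogeneous of degree $p$. Along a subsequence the functions $x\mapsto M^{-2}\sum_{0\leq i,j<M}\E g(\tau(X_i)x\pi(X_j'))$ converge locally uniformly to a function $\bar g$ such that
\[\E\bar g(\tau(A)x)=\E\bar g(x\pi(A))=\bar g(x).\]
If both hypotheses of (i) hold and $g=\|\cdot\|^p$, then $\bar g^{1/p}$ is a norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tau$ is bounded, $w\mapsto\inf_n\|\tau(X_n)w\|_p$ is Lipschitz, and it vanishes at $w$ if and only if $\|\tau(X_n)w\|_p\to0$. Such vectors form a subspace, which is invariant by Lemma \ref{le:insert} and is contracting, hence zero. Compactness of the unit sphere gives the first part of (i), and transposition gives the second.

For every $\varepsilon>0$ we have $|g(y)-g(y')|\leq\varepsilon\|y\|^p+C_\varepsilon\|y-y'\|^p$, so the averages in (ii) are locally bounded and equicontinuous. They satisfy the two identities up to an error $O(\|x\|^p/M)$. The Arzel\`a--Ascoli theorem and dominated convergence give $\bar g$. When $g=\|\cdot\|^p$ the function $\bar g^{1/p}$ is a limit of seminorms, and it is a norm by (i).
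\end{proof}

For $f\in\A^*$ define
\[|f|_n:=\sup_{\substack{x,y\in\A\\ \|x\|,\|y\|\leq1}}\|f(xX_ny)\|_p,\qquad K_n:=\{v\in\A\colon|f(v)|\leq|f|_n\text{ for all }f\in\A^*\}.\]
Then $K_n$ is the symmetric compact convex set with support function $|\cdot|_n$. It is preserved by multiplication on either side by the unit ball $K_0$ of $\A$. Our lower bounds for $a_n$ will come from multiplying elements of these sets.

\begin{lemma}\label{le:K}
We have $|f|_{n+k}\leq a_k|f|_n$ and $K_nK_m\subseteq CK_{n+m}$, and every $v\in K_n$ satisfies $\|v\|\leq a_n$.
\end{lemma}
\begin{proof}
The first statement follows by conditioning on $k$ of the factors, and the last from $|f|_n\leq a_n\|f\|$. If $v\in K_n$ and $v'\in K_m$ then
\[|f(vv')|\leq C\sum_{i,j}\|f(b_iX_nb_jv')\|_p\leq C\sum_{i,j,k,l}\|f(b_iX_nb_jb_kX_m'b_l)\|_p.\]
By Lemma \ref{le:insert} applied to $b_jb_k$ this is at most $C\sum_{k\leq m_0}|f|_{n+m+k}\leq C|f|_{n+m}$.
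\end{proof}

Let $\I\subseteq\A$ be the annihilator of $\{f\colon\sup_n|f|_n<\infty\}$. This is an ideal, and a representation $\pi$ is bounded if and only if $\pi(\I)=0$. By Lemma \ref{le:irr} it annihilates every composition factor of $\R^d$, so $\I^d=0$.

\begin{lemma}\label{le:rec}
Let $0\leq\beta<\beta'$. If $\phi$ is non-negative and non-decreasing and $\phi(Ln)\leq CL^\beta\phi(n)+C_Ln^{\beta'}$ for all $L,n\geq1$, then $\phi(n)\lesssim n^{\beta'}$.
\end{lemma}
\begin{proof}
Fix $L\geq2$ with $CL^\beta\leq\frac12L^{\beta'}$. Then $u_j:=L^{-j\beta'}\phi(L^j)$ satisfies $u_{j+1}\leq\frac12u_j+C_L$.
\end{proof}

\subsection{Gradings}\label{ss:grading}
Give $\I$ the degree $1/p$, and suppose that finitely many further ideals contained in $\I$ have been given degrees larger than $1/p$. A formal product of these ideals has degree equal to the sum of the degrees of its factors, the empty product being $\A$. Let $\Gamma$ be the set of degrees of the nonzero products, and call $\gamma:=\max\Gamma$ the \emph{top degree}. A nonzero product has at most $d-1$ factors.

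Let $\A_\alpha$ be the sum of all products of degree at least $\alpha$, and $\A_{\alpha+}$ the sum of those of degree greater than $\alpha$. These are ideals, $\A_\alpha\A_\beta\subseteq\A_{\alpha+\beta}$, $\A_{0+}=\I$ and $\A_{\gamma+}=0$. Choose linear complements $G_\alpha$ of $\A_{\alpha+}$ in $\A_\alpha$. Then $\A=\bigoplus_{\alpha\in\Gamma}G_\alpha$, and we write $x=\sum_\alpha x^{(\alpha)}$. We identify $G_\alpha^*$ with the functionals which depend only on $x^{(\alpha)}$, and we put $\phi_\alpha(n):=\max_{m\leq n}\|X_m^{(\alpha)}\|_p$. By the definition of $\I$, the function $\phi_0$ is bounded.

\begin{lemma}\label{le:cut}
Let $\alpha>0$ and $\kappa\geq1$, and suppose that $\phi_\beta(n)\lesssim n^{\kappa\beta}$ for all $\beta<\alpha$. For independent products $Y_1,\ldots,Y_L$ of lengths at most $n$, put
\[T_i:=\|(Y_1\cdots Y_{i-1})^{(0)}\|\cdot\|Y_i^{(\alpha)}\|\cdot\|(Y_{i+1}\cdots Y_L)^{(0)}\|.\]
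Then $\|T_i\|_p\leq C\phi_\alpha(n)$ and
\begin{equation}\label{eq:cut}\|(Y_1\cdots Y_L)^{(\alpha)}\|_p\leq C\|T_1+\cdots+T_L\|_p+C_Ln^{\kappa\alpha}.\end{equation}
In particular $\phi_\alpha(n)\lesssim n^{\beta'}$ whenever $\beta'\geq\kappa\alpha$ and $\beta'>1$.
\end{lemma}
\begin{proof}
The bound on $T_i$ follows from independence. Expand each $Y_i$ into its components and multiply out. Terms of total degree greater than $\alpha$ lie in $\A_{\alpha+}$ and do not contribute. Terms of total degree at most $\alpha$ with no factor of degree $\alpha$ have $L^p$ norm at most $C_Ln^{\kappa\alpha}$, by independence. Each remaining term has one factor $Y_i^{(\alpha)}$ and all other factors of degree zero, and so is congruent to $(Y_1\cdots Y_{i-1})^{(0)}Y_i^{(\alpha)}(Y_{i+1}\cdots Y_L)^{(0)}$ modulo $\A_{\alpha+}$. This proves \eqref{eq:cut}. Hence $\phi_\alpha(Ln)\leq CL\phi_\alpha(n)+C_Ln^{\kappa\alpha}$, and Lemma \ref{le:rec} applies.
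\end{proof}

\section{Bounded marginal instability rate sequences}\label{se:bounded}

A matrix of spectral radius $1$ has bounded powers exactly when its unimodular eigenvalues are semisimple. In this section we extend this criterion to arbitrary $\mu$.

\begin{theorem}\label{th:bounded}
A representation is bounded if and only if its core is a direct sum of critical representations. In particular, $(a_n)$ is bounded if and only if the core of $\R^d$ is such a sum.
\end{theorem}

For $p=\infty$ this criterion is false, as one sees by deleting the factors $2^{1/p}$ from the third example of \S\ref{se:prelim}; indeed boundedness is then undecidable \cite{BT00}. Our proof uses elements of minimal rank in a closed semigroup to produce a compact group, a classical device (see for example \cite{OR97}).

Let $\pi$ be a bounded representation on $V\neq0$ which is equal to its core. Let $S$ be the closure of $\{t\pi(x_1\cdots x_n)\colon t\geq0,\ n\geq0,\ x_i\in\supp\mu\}$. An \emph{$S$-ideal} is a closed set $Z\subseteq S$ which contains a nonzero element and satisfies $SZS\subseteq Z$. By compactness of the unit sphere and Zorn's lemma, every $S$-ideal contains a minimal one. A \emph{similarity} is a non-negative multiple of an orthogonal matrix.

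\begin{lemma}\label{le:minimal}
Let $Z$ be a minimal $S$-ideal. Its nonzero elements all have the same rank $r$. Each of them can be written as $u_0\varphi_0$, with $u_0\colon\R^r\to V$ and $\varphi_0\colon V\to\R^r$, in such a way that $\varphi_0su_0$ is a similarity for every $s\in S$.
\end{lemma}
\begin{proof}
If $r$ is the least nonzero rank in $Z$, the elements of $Z$ of rank at most $r$ form an $S$-ideal, which must be $Z$. By compactness the $r$th singular value of each $z\in Z$ is at least $c\|z\|$. Factorise a nonzero $x\in Z$ as $u_0\varphi_0$ in any way. The set $G:=\varphi_0Su_0$ is a semigroup. Since $u_0Gu_0^{\,\prime}\subseteq Z$ for $u_0^{\,\prime}:=\varphi_0$, every nonzero $g\in G$ is invertible with $\|g\|\|g^{-1}\|\leq C$. The matrices $|\det g|^{-1/r}g$, if there are any, form a bounded semigroup with determinants $\pm1$. Its closure is a compact group, which lies in $O(r)$ after a change of basis in $\R^r$.
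\end{proof}

\begin{lemma}\label{le:maximum}
Let $g\colon\End(V)\to[0,\infty)$ be continuous and positively homogeneous of degree $p$. If $g$ vanishes on every minimal $S$-ideal, then $\E g(\pi(X_n))<1$ for some $n\geq1$.
\end{lemma}
\begin{proof}
Let $\bar g$ and $h$ be obtained from $g$ and $\|\cdot\|^p$ by Lemma \ref{le:average}. If the conclusion fails then $\bar g(\Id)\geq1$, so $\kappa:=\max_{S\setminus\{0\}}\bar g/h>0$. The continuous function $\kappa h-\bar g$ is non-negative on $S$ and satisfies both mean value identities. Its zero set in $S$ is therefore preserved by multiplication on either side by $\pi(\supp\mu)$, so it is an $S$-ideal and contains a minimal one, $Z$. Since $g$ vanishes on $Z$, so does $\bar g$. This contradicts $\bar g=\kappa h$ on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
Sufficiency follows from Lemmas \ref{le:ext} and \ref{le:irr}. For necessity we may take $\pi$ as above, and must show that the Jacobson radical $\mathcal N$ of $\pi(\A)=\operatorname{span}S$ is zero.

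Let $Z$ and $x=u_0\varphi_0$ be as in Lemma \ref{le:minimal}. The algebra $\varphi_0\pi(\A)u_0$ is spanned by similarities, so by the Cayley--Hamilton theorem it is closed under transposition. If $y\in\mathcal N$ and $N:=\varphi_0yu_0$, we may thus write $N^T=\varphi_0y'u_0$ with $y'\in\pi(\A)$, and $\operatorname{tr}NN^T=\operatorname{tr}(yxy'x)=0$. Hence $x\mathcal Nx=0$, and since $Z=\overline{SxS}$ we have $Z\mathcal NZ=0$. Distinct minimal $S$-ideals satisfy $ZSZ'\subseteq Z\cap Z'=\{0\}$. The span $\mathcal Z$ of all minimal $S$-ideals is therefore an ideal of $\pi(\A)$ with $\mathcal Z\mathcal N\mathcal Z=0$.

Applying Lemma \ref{le:maximum} to the $p$th power of the norm of a diagonal block, we see that $\mathcal Z$ annihilates no critical composition factor of $V$. So $V/\mathcal ZV$ and $\{v\colon\mathcal Zv=0\}$ are contracting, and hence zero. Thus $\mathcal Z\mathcal NV=\mathcal Z\mathcal N\mathcal ZV=0$, and then $\mathcal NV=0$.
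\end{proof}

The same lemmas describe a critical representation without any assumption of proximality or invertibility.

\begin{proposition}\label{pr:frames}
Let $\pi$ be a critical representation on $V$. There exist $r\geq1$ and a closed cone $\U\subseteq\Hom(\R^r,V)$, whose elements we call \emph{frames}, such that:
\begin{enumerate}[(i)]
\item $\pi(\supp\mu)\,\U\subseteq\U$ and $\U\,O(r)=\U$, and the images of the frames span $V$;
\item for each nonzero $v\in\U$ there is $\varphi\colon V\to\R^r$ such that $\varphi v=\Id$, $\|\varphi\|\leq C/\|v\|$, and $\varphi v'$ is a similarity for every $v'\in\U$;
\item $\E\|\wedge^{r+1}\pi(X_n)\|^{p/(r+1)}$ decays exponentially.
\end{enumerate}
\end{proposition}
\begin{proof}
By irreducibility $ZSZ'\neq\{0\}$ for any two $S$-ideals, so there is only one minimal $S$-ideal. Take $r,u_0,\varphi_0$ from Lemma \ref{le:minimal} and let $\U$ be the closure of $Su_0O(r)$. Then (i) is clear. Let $(s_i)$ be a basis of $\pi(\A)$ contained in $S$. Irreducibility gives $\max_i\|\varphi_0s_iv\|\geq c\|v\|$, and for a maximising $i$ the map $\varphi:=(\varphi_0s_iv)^{-1}\varphi_0s_i$ satisfies (ii). Finally (iii) follows from Lemma \ref{le:maximum} and submultiplicativity.
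\end{proof}

\section{Regularity properties of weighted moments}\label{se:weighted}

Fix a critical representation $\pi$ with frames $\U$. Let $j\in\{1,2\}$ with $j<p$, and put $s:=p-j$ and $\eta:=\min\{1,s/(r+1)\}$. A \emph{test function of order $j$} is a function $g$ on $\U$ which is positively homogeneous of degree $s$, is $\eta$-H\"older on $\U_1:=\{u\in\U\colon\|u\|\leq1\}$, and has the following symmetry for all $k\in O(r)$. If $j=2$ then $g$ is real-valued and $g(uk)=g(u)$. If $j=1$ then its values are row vectors in $\R^r$ and $g(uk)=g(u)k$. Test functions form a Banach space $\mathcal H$ under $\|g\|:=|g|_\infty+[g]$, the sum of the supremum norm and the H\"older seminorm on $\U_1$.

\begin{proposition}\label{pr:spectral}
There exist $\theta<1$ and a finite set of pairs $(\lambda,i)$, with $|\lambda|=1$ and $i\geq0$ an integer, such that for all $g\in\mathcal H$, $u\in\U$ and $n\geq0$,
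\begin{equation}\label{eq:expansion}\E\left[g(\pi(X_n)u)\otimes X_n^{\otimes j}\right]=\sum_{(\lambda,i)}n^i\lambda^nP_{\lambda,i}(g,u)+O(\theta^n\|g\|\|u\|^s),\end{equation}
where $\|P_{\lambda,i}(g,u)\|\leq C\|g\|\|u\|^s$.
\end{proposition}

The proof follows the transfer operator method of Guivarc'h and Le Page \cite{GL16}, with frames in place of projective space. We use Hennion's theorem \cite{He93}: if a bounded operator on a Banach space satisfies $\|\mathcal L^ng\|\leq R_n|g|+r_n\|g\|$ for all $n$, where $|\cdot|$ is a second norm in which the unit ball is totally bounded, then its essential spectral radius is at most $\liminf r_n^{1/n}$.

\begin{proof}
On the complexification of $\mathcal H\otimes\A^{\otimes j}$ define $(\mathcal Lg)(u):=\E[g(\pi(A)u)A^{\otimes j}]$. Then $(\mathcal L^ng)(u)=\E[g(\pi(X_n)u)X_n^{\otimes j}]$ and $|\mathcal L^ng|_\infty\leq Ca_n^p|g|_\infty$.

Write $B:=\pi(X_n)$ and let $u,u'\in\U_1$. To estimate $g(Bu)-g(Bu')$ we may assume that $v:=Bu$ is nonzero and $\|Bu'\|\leq\|v\|$. Take $\varphi$ for $v$ from Proposition \ref{pr:frames}(ii). The similarity $k:=\varphi Bu'$ satisfies $\|k\|\leq C$ and $k-\Id=\varphi B(u'-u)$. By the homogeneity and symmetry of $g$,
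\[\|g(vk)-g(v)\|\leq C|g|_\infty\|v\|^s\|k-\Id\|^\eta\leq C|g|_\infty\|B\|^s\|u-u'\|^\eta.\]
Next, $Bu'-vk=(\Id-v\varphi)B(u'-u)$. The map $\Id-v\varphi$ has bounded norm and vanishes on the image of $v$, and $\|\wedge^rv\|\geq c\|v\|^r$. So for every $w\in V$,
\[\|(\Id-v\varphi)Bw\|\leq C\dist(Bw,\operatorname{im}v)=C\frac{\|(\wedge^rv)\wedge Bw\|}{\|\wedge^rv\|}\leq C\frac{\|\wedge^{r+1}B\|\|w\|}{\|v\|^r}.\]
The frames $Bu'$ and $vk$ have norm at most $C\|v\|$, and $s\geq(r+1)\eta$, so
\begin{align*}\|g(Bu')-g(vk)\|&\leq C[g]\|v\|^{s-\eta}\|Bu'-vk\|^\eta\\&\leq C[g]\|B\|^{s-(r+1)\eta}\|\wedge^{r+1}B\|^\eta\|u-u'\|^\eta.\end{align*}
We multiply these estimates by $\|X_n\|^j$ and take expectations. By H\"older's inequality, Proposition \ref{pr:frames}(iii) and the subexponential growth of $a_n$, we get
\[\|\mathcal L^ng\|\leq Ca_n^p|g|_\infty+C\theta_0^n\|g\|\]
for some $\theta_0<1$. Thus $\mathcal L$ has spectral radius at most $1$ and, by Hennion's theorem, essential spectral radius less than $1$. It is therefore the direct sum of a finite-dimensional operator with unimodular eigenvalues and an operator of spectral radius less than $1$. Applying $\mathcal L^n$ to $g\otimes\Id^{\otimes j}$ gives \eqref{eq:expansion}.
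\end{proof}

A \emph{trigonometric polynomial} is a finite sum $T_n=\sum_\lambda\lambda^nc_\lambda$ with $|\lambda|=1$. Its averages over $M$ consecutive values of $n$ converge to $c_1$ as $M\to\infty$, uniformly in the starting point. Applying this to $|T_n|^2$ shows that if $(T_n)$ is not identically zero then, for some $M$,
\begin{equation}\label{eq:syndetic}\inf_n\max_{0\leq i<M}|T_{n+i}|>0.\end{equation}
In particular, a sequence of the form \eqref{eq:expansion} which is $o(n^\ell)$ for an integer $\ell\geq1$ is $O(n^{\ell-1})$.

\section{Marginal instability rate sequences for $p\geq2$}\label{se:large}

We now prove our main result.

\begin{theorem}\label{th:large}
Let $2\leq p<\infty$ and let $\mu$ be a probability measure on $M_d(\R)$ with finite $p$th moment and $\varrho_p(\mu)=1$. Then $a_n\simeq n^\gamma$, where $\gamma$ is a sum of at most $d-1$ terms each equal to $\frac1p$, $\frac12$ or $1$.
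\end{theorem}

The case $p=2$ is elementary, so until the proof of the theorem we assume $p>2$. For each critical $\pi$ choose finitely many frames $u$ whose images span its space, and put $w(x):=\sum_{\pi,u}\|\pi(x)u\|^{p-2}$. This is comparable to $\sum_\pi\|\pi(x)\|^{p-2}$. Define quadratic forms on $\A^*$ by
\[Q_n(f):=\sum_{i,j}\E\left[w(X_n)f(b_iX_nb_j)^2\right].\]
We have $Q_n(f)\leq C|f|_n^2$ by H\"older's inequality, and by Proposition \ref{pr:spectral} the forms $Q_n$ have an expansion of the type \eqref{eq:expansion}. For $\ell=0,1,2$ let $\J_\ell$ be the annihilator of $\{f\colon Q_n(f)=o(n^\ell)\}$. This subspace of $\A^*$ is preserved by the maps $f\mapsto f(x\,\cdot\,y)$, so $\J_\ell$ is an ideal. Clearly $\J_2\subseteq\J_1\subseteq\I$. Every critical $\pi$ satisfies $\E[w(X_n)\|\pi(X_n)\|^2]\geq c$, so $\pi(\J_0)\neq0$. Hence $\A/\J_0$ is contracting.

We apply \S\ref{ss:grading}, giving $\I$, $\J_1$ and $\J_2$ the degrees $\frac1p$, $\frac12$ and $1$. We shall show that $a_n\simeq n^\gamma$ where $\gamma$ is the top degree. Note that $\A_{(1/p)+}=\I^2+\J_1$.

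\subsection{The upper bound}
\begin{lemma}\label{le:weak}
Let $\beta\geq0$ and suppose that $Q_n(f)\lesssim n^{2\beta}$ for every matrix coefficient $f$ of $\sigma$. Then $\E[\|\pi(X_n)\|^{p-1}\|\sigma(X_n)\|]\lesssim n^\beta$ for every bounded $\pi$.
\end{lemma}
\begin{proof}
If $\pi$ is critical, the Cauchy--Schwarz inequality bounds the square of this expectation by $Ca_n(\pi)^p\,\E[w(X_n)\|\sigma(X_n)\|^2]\lesssim n^{2\beta}$. If $\pi$ is contracting, the expectation decays exponentially by H\"older's inequality. The general case follows from Theorem \ref{th:bounded} and the second part of Lemma \ref{le:ext}.
\end{proof}

The next lemma concerns two bounded diagonal blocks, the situation in which \cite[Theorem 3]{VM22} obtains subadditivity for $p=\infty$. Here we show that the $p$th power of the rate is almost additive.

\begin{lemma}\label{le:switch}
If $\sigma(\I^2+\J_1)=0$, then either $\sigma$ is bounded or $a_n(\sigma)\simeq n^{1/p}$.
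\end{lemma}
\begin{proof}
Let $\sigma$ act on $V$. Both $\sigma(\I)V$ and $V/\sigma(\I)V$ are annihilated by $\I$, so $\sigma=\left(\begin{smallmatrix}\tau&F\\0&\pi\end{smallmatrix}\right)$ with $\tau$ and $\pi$ bounded. By Lemma \ref{le:ext} it suffices to prove the result after removing the largest contracting subrepresentation of $\tau$ and the largest contracting quotient of $\pi$. Lemma \ref{le:average} then provides an invariant norm $\threebar{\cdot}$. Put $t_n:=\E\threebar{F(X_n)}^p$. We have
\[F(X_nX_m')=x+y,\qquad x:=\tau(X_n)F(X_m'),\quad y:=F(X_n)\pi(X_m'),\]
with $\E\threebar x^p=t_m$ and $\E\threebar y^p=t_n$. In particular $t_n^{1/p}$ is subadditive. Any norm satisfies
\[\big|\threebar{x+y}^p-\threebar x^p-\threebar y^p\big|\leq C\big(\threebar x^{p-1}\threebar y+\threebar x\,\threebar y^{p-1}\big).\]
By independence, Lemma \ref{le:weak} with $\beta=0$, and H\"older's inequality,
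\[\E\big[\threebar x^{p-1}\threebar y\big]\leq C\,\E\big[\|\tau(X_n)\|^{p-1}\|F(X_n)\|\big]\,\E\big[\|F(X_m)\|^{p-1}\|\pi(X_m)\|\big]\leq Ct_m^{1-1/p}.\]
The other term is treated symmetrically, and we obtain
\begin{equation}\label{eq:almost}|t_{n+m}-t_n-t_m|\leq C_0\big(t_n^{1-1/p}+t_m^{1-1/p}\big).\end{equation}

If $\sigma$ is unbounded, choose $m$ with $C_0t_m^{-1/p}\leq\frac14$ and put $u_j:=t_{2^jm}$. By \eqref{eq:almost} and induction, $u_{j+1}\geq\frac32u_j$ and $|u_{j+1}/(2u_j)-1|\leq\frac14(\frac23)^{j/p}$. Hence $u_j\simeq2^j$. Subadditivity and the binary expansion of $\lfloor n/m\rfloor$ give $t_n\lesssim n$. If $2^jm\leq n<2^{j+1}m$, then \eqref{eq:almost} gives $t_n\geq u_j-Cn^{1-1/p}$, so $t_n\geq cn$ for large $n$. Since also $a_n(\sigma)\geq1$ for all $n$, the result follows.
\end{proof}

\begin{proposition}\label{pr:upper}
For every $\alpha\in\Gamma$ we have $\phi_\alpha(n)\lesssim n^\alpha$.
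\end{proposition}
\begin{proof}
We use induction on $\alpha$. The case $\alpha=0$ is known, the case $\alpha=1/p$ follows from Lemma \ref{le:switch}, and the step for $\alpha>1$ is Lemma \ref{le:cut} with $\kappa=1$.

Let $1/p<\alpha\leq1$. We claim that $Q_n(f)\lesssim n^{2\alpha}$ whenever $f$ vanishes on $\A_{\alpha+}$. If $\alpha<\frac12$ then $f(\J_1)=0$, so $Q_n(f)=O(1)$. If $\frac12\leq\alpha<1$ then $f(\J_2)=0$, so $Q_n(f)=O(n)$. If $\alpha=1$ then Lemma \ref{le:cut} gives $|f|_n\lesssim n^{5/4}$, so $Q_n(f)$ is $o(n^3)$ and therefore $O(n^2)$. This proves the claim. Lemma \ref{le:weak}, applied to $\A/\I$ and $\A/\A_{\alpha+}$, now gives
\[\E\big[\|X_n^{(0)}\|^{p-1}\|X_n^{(\alpha)}\|\big]\lesssim n^\alpha.\]
In the notation of Lemma \ref{le:cut} we have $T_i\leq C_L\|Y_i^{(\alpha)}\|\prod_{l\neq i}\|Y_l^{(0)}\|$. So for $i\neq j$,
\[\E[T_i^{p-1}T_j]\leq C_L\,\E\big[\|Y_i^{(\alpha)}\|^{p-1}\|Y_i^{(0)}\|\big]\,\E\big[\|Y_j^{(0)}\|^{p-1}\|Y_j^{(\alpha)}\|\big]\leq C_L\phi_\alpha(n)^{p-1}n^\alpha.\]
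Expanding about the largest summand shows that $(\sum_iT_i)^p\leq\sum_iT_i^p+C_L\sum_{i\neq j}T_i^{p-1}T_j$. By Young's inequality, $\E(\sum_iT_i)^p\leq CL\phi_\alpha(n)^p+C_Ln^{p\alpha}$. Thus \eqref{eq:cut} yields
\[\phi_\alpha(Ln)\leq CL^{1/p}\phi_\alpha(n)+C_Ln^\alpha,\]
and Lemma \ref{le:rec} completes the induction.
\end{proof}

\subsection{The lower bound}
For $t>0$ define $\delta_tx:=\sum_\alpha t^\alpha x^{(\alpha)}$. Each $f\in G_\alpha^*$ vanishes on the ideal $\A_{\alpha+}$, so Proposition \ref{pr:upper} gives $|f|_n\lesssim n^\alpha$. Consequently
\begin{equation}\label{eq:scaled}|f\circ\delta_n^{-1}|_n\leq C\|f\|\qquad(f\in\A^*),\end{equation}
which says that the sets $\widetilde K_n:=\delta_n^{-1}K_n$ are uniformly bounded. To get a lower bound at every length, we look for elements which are close to $C\widetilde K_n$ for all large $n$.

\begin{lemma}\label{le:E}
There is a subspace $E\subseteq\A$ such that:
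\begin{enumerate}[(i)]
\item $\dist(e,C\widetilde K_n)\to0$ uniformly for $e$ in the unit ball of $E$;
\item for $\ell=0,1,2$ and $x\in\J_\ell$ there is $e\in E$ with $e^{(\ell/2)}=x^{(\ell/2)}$;
\item $e^{(1/p)}=0$ for every $e\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\widetilde Q_n(f):=Q_n(f\circ\delta_n^{-1})$. Up to an error $o(1)$, these forms are finite sums of fixed forms multiplied by $n^\beta\lambda^n$, with $\beta$ real and $|\lambda|=1$. They are bounded by \eqref{eq:scaled}, so by \eqref{eq:syndetic} no positive $\beta$ occurs. Thus $\widetilde Q_n=T_n+o(1)$ for a trigonometric polynomial $T_n$. Let $\mathcal N:=\{f\colon\widetilde Q_n(f)\to0\}$, let $E$ be its annihilator, and let $\mathcal N'$ be a complement of $\mathcal N$.

If $f\in G_{\ell/2}^*$ vanishes on $E$ then $Q_n(f)=o(n^\ell)$, so $f$ vanishes on $\J_\ell$. This proves (ii). If $f\in G_{1/p}^*$ then $f(\J_1)=0$, so $Q_n(f)$ is bounded and $f\in\mathcal N$. This proves (iii).

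By \eqref{eq:syndetic} and the non-negativity of $\widetilde Q_n$, the mean of $T_n$ is positive definite on $\mathcal N'$. So for some $M$ and all large $n$ we have $\sum_{i<M}\widetilde Q_{n+i}(f')\geq\|f'\|^2$ on $\mathcal N'$. Let $e\in E$ with $\|e\|\leq1$, and let $f'$ be the component in $\mathcal N'$ of $f\in\A^*$. Then
\[|f(e)|\leq\|f'\|\leq\sum_{i<M}\widetilde Q_{n+i}(f)^{1/2}+o(1)\|f\|\leq C|f\circ\delta_n^{-1}|_n+o(1)\|f\|.\]
The last step uses Lemma \ref{le:K}, the bound \eqref{eq:scaled}, and the convergence of $\delta_{n/(n+i)}$ to the identity. Comparing support functions gives (i).
\end{proof}

\begin{lemma}\label{le:G}
For every $x\in G_{1/p}$ there exist $C$ and a bounded sequence $\rho_n\in\A_{(1/p)+}$ such that $\dist(x+\rho_n,C\widetilde K_n)\to0$.
\end{lemma}
\begin{proof}
Let $f\in G_{1/p}^*$ be nonzero and let $\mathcal K$ be the largest ideal in its kernel. Then $|f|_n\simeq a_n(\A/\mathcal K)$, and $\mathcal K$ contains $\I^2+\J_1$ but not $\I$. Lemma \ref{le:switch} gives $\inf_{n\geq1}n^{-1/p}|f|_n>0$. By \eqref{eq:scaled} this infimum is a Lipschitz function of $f$, so $|f|_n\geq cn^{1/p}\|f\|$ on $G_{1/p}^*$.

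By the Hahn--Banach theorem there exist $y_n\in CK_n$ with $y_n^{(1/p)}=n^{1/p}x$. Since $\A/\J_0$ is contracting, $\dist(y_n,\J_0)\to0$. The components $y_n^{(0)}$ are bounded, so Lemma \ref{le:E}(ii) gives a bounded sequence $e_n\in E$ with $e_n^{(0)}-y_n^{(0)}\to0$. By the other parts of that lemma, $\delta_n^{-1}y_n-e_n$ lies within $o(1)$ of $C\widetilde K_n$ and has component $x$ in degree $1/p$. Its component in degree zero tends to zero, so we may take $\rho_n$ to be the sum of its remaining components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
If $p=2$ we use $\E X_n^{\otimes2}=(\E A^{\otimes2})^n$. It shows that the second moment of the Frobenius norm of $X_n$ is $n^\ell(T_n+o(1))$ for an integer $\ell\geq0$ and a nonzero trigonometric polynomial $T_n$. By \eqref{eq:syndetic} and $a_{n+i}\leq a_ia_n$ we get $a_n\simeq n^{\ell/2}$, and $\ell/2\leq d-1$ by Lemma \ref{le:irr}.

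Let $p>2$. The top degree $\gamma$ has the stated form, and $a_n\lesssim n^\gamma$ by Proposition \ref{pr:upper}. For the lower bound we may assume $\gamma>0$. Choose $x_1,\ldots,x_k$ with nonzero product, each lying in one of $\I,\J_1,\J_2$, such that the corresponding degrees $\alpha_i$ have sum $\gamma$. Since $\A_{\gamma+}=0$, we have $x_1^{(\alpha_1)}\cdots x_k^{(\alpha_k)}=x_1\cdots x_k\neq0$. For the same reason,
\[\Phi(z_1,\ldots,z_k):=\sum_{\beta_1+\cdots+\beta_k=\gamma}z_1^{(\beta_1)}\cdots z_k^{(\beta_k)}=\lim_{N\to\infty}N^{-\gamma}(\delta_Nz_1)\cdots(\delta_Nz_k),\]
uniformly on bounded sets.

Let $H:=\{i\colon\alpha_i=1/p\}$. For $i\in H$ put $e_i:=x_i^{(1/p)}$. For $i\notin H$ choose $e_i\in E$ with $e_i^{(\alpha_i)}=x_i^{(\alpha_i)}$. The function $\Phi(\delta_{t_1}e_1,\ldots,\delta_{t_k}e_k)$ is a combination of monomials in the $t_i$, in which $\prod_it_i^{\alpha_i}$ has nonzero coefficient. So we can fix $t_i>0$ for $i\notin H$ such that, on setting $t_i:=\varepsilon$ for $i\in H$, its value is $\varepsilon^{|H|/p}P$ with $P\neq0$ independent of $\varepsilon$.

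Given $n$, put $N:=n/\sum_it_i$ and choose integers $n_i=t_iN+O(1)$ with sum $n$. Lemmas \ref{le:E} and \ref{le:G} provide $y_i\in CK_{n_i}$ such that, as $n\to\infty$ with $\varepsilon\in(0,1)$ fixed,
\[\delta_N^{-1}y_i=\begin{cases}\delta_{t_i}e_i+o(1)&\text{if }i\notin H,\\ \varepsilon^{1/p}\big(e_i+O(\varepsilon^\omega)\big)+o(1)&\text{if }i\in H.\end{cases}\]
Here $\omega>0$ is the least gap between elements of $\Gamma$, and the constant in $O(\varepsilon^\omega)$ depends on neither $n$ nor $\varepsilon$. Therefore
\[N^{-\gamma}y_1\cdots y_k=\varepsilon^{|H|/p}\big(P+O(\varepsilon^\omega)\big)+o(1).\]
Fix $\varepsilon$ sufficiently small. By Lemma \ref{le:K} we obtain $a_n\geq c\|y_1\cdots y_k\|\geq c'n^\gamma$ for all large $n$. Since $a_n\geq1$ for every $n$, the theorem follows.
\end{proof}

One motivation for marginal growth rates mentioned in \cite{VM22} is the theory of $k$-regular sequences \cite{AS92}. These are the sequences which can be written as $s(m)=u^TM_{i_1}\cdots M_{i_n}v$, for fixed matrices $M_0,\ldots,M_{k-1}$ and vectors $u,v$, where $i_1\cdots i_n$ is the base $k$ expansion of $m$.

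\begin{corollary}
Let $s$ be a real $k$-regular sequence and $2\leq p<\infty$. There exist a real $\alpha\geq0$ and integers $i,j\geq0$ such that
\[1+\sum_{m=1}^N|s(m)|^p\simeq N^\alpha(\log2N)^{i+jp/2}.\]
\end{corollary}
\begin{proof}
Take $A=M_i$ with $i$ uniform, without normalising, and put $f(x):=(u^TM_ixv)_{0<i<k}$. The sum of $|s(m)|^p$ over $k^n\leq m<k^{n+1}$ is comparable to $k^n\|f(X_n)\|_p^p$. Let $\sigma$ be the quotient of $\A$ by the largest ideal in $\ker f$. Lemma \ref{le:insert}, which does not use the normalisation, gives $\|f(X_n)\|_p\lesssim a_n(\sigma)\lesssim\sum_{l\leq2m_0}\|f(X_{n+l})\|_p$. If the law of $\sigma(A)$ has $p$-radius zero then the partial sums are bounded. Otherwise Theorem \ref{th:large} gives $k^na_n(\sigma)^p\simeq\theta^nn^{p\gamma}$ for some $\theta>0$. The sum up to $k^n$ then has order $1$, $n^{p\gamma+1}$ or $\theta^nn^{p\gamma}$, according as $\theta<1$, $\theta=1$ or $\theta>1$. Monotonicity in $N$ finishes the proof.
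\end{proof}

\section{Marginal instability rate sequences for $1<p<2$}\label{se:small}

When $p<2$ a centred random walk with heavy tails can grow at rates between $n^{1/2}$ and $n^{1/p}$. The next theorem shows that this accounts for all of the new exponents.

\begin{theorem}\label{th:small}
Let $1<p<2$ and let $\mu$ be a probability measure on $M_d(\R)$ with finite $p$th moment and $\varrho_p(\mu)=1$. There exist integers $k_1,k_2\geq0$ with $k_1+k_2\leq d-1$ such that for every $\varepsilon>0$,
\[n^{\frac{k_1}2+k_2-\varepsilon}\lesssim\max_{m\leq n}a_m\lesssim n^{\frac{k_1}p+k_2+\varepsilon}.\]
If $(a_n)$ is unbounded then $k_1+k_2\geq1$.
\end{theorem}

Let $K_{\leq n}$ be the convex hull of $K_0\cup\cdots\cup K_n$. Its support function is $|f|_{\leq n}:=\max_{m\leq n}|f|_m$, and $K_{\leq n}K_{\leq m}\subseteq CK_{\leq n+m}$. We use Proposition \ref{pr:spectral} with $j=1$, so that each $P_{\lambda,i}(g,u)$ is a row of elements of the complexification of $\A$. Let $\J$ be the ideal generated by the real and imaginary parts of all these elements for which $i\geq1$, as $\pi$, $g$, $u$ and $\lambda$ vary.

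\begin{lemma}\label{le:drift}
For every $x\in\J$ there is $C$ such that $nx\in CK_{\leq n}$ for all $n$. In particular $\J\subseteq\I$.
\end{lemma}
\begin{proof}
The elements with this property form an ideal, so it suffices to treat the generators. Let $y_m=\sum m^i\lambda^mP_{\lambda,i}+O(\theta^m)$ be one entry of the row \eqref{eq:expansion}. H\"older's inequality gives $|f(y_m)|\leq C|f|_m$. As $\|f\|=|f|_0$, we obtain $|\sum m^i\lambda^mf(P_{\lambda,i})|\leq C|f|_{\leq n}$ for all $m\leq n$. The Gram matrix of the functions $m\mapsto(m/n)^i\lambda^m$, for the uniform measure on $\{0,\ldots,n\}$, converges to an invertible matrix. Hence $n^i|f(P_{\lambda,i})|\leq C|f|_{\leq n}$ for all $f$, as required.
\end{proof}

We need two inequalities for random vectors $\Phi,\Delta$ in a Euclidean space. With $D:=\E\langle\|\Phi\|^{p-2}\Phi,\Delta\rangle$, they are
\begin{align}\|\Phi+\Delta\|_p^p&\leq\|\Phi\|_p^p+pD+C\|\Delta\|_p^p,\label{eq:smooth}\\
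\|\Phi+\Delta\|_p^2&\geq\|\Phi\|_p^2+2\|\Phi\|_p^{2-p}D+(p-1)\|\Delta\|_p^2.\label{eq:convex}\end{align}
The first holds because $x\mapsto\|x\|^{p-2}x$ is $(p-1)$-H\"older. For the second, the inequality $\|x+y\|_p^2+\|x-y\|_p^2\geq2\|x\|_p^2+2(p-1)\|y\|_p^2$ holds in $L^p$ (see \cite{BCL94}), and extends to Euclidean values by pairing with an independent Gaussian vector. So $t\mapsto\|\Phi+t\Delta\|_p^2-(p-1)t^2\|\Delta\|_p^2$ is convex, and lies above its tangent at $0$.

\begin{lemma}\label{le:two}
Let $\sigma=\left(\begin{smallmatrix}\tau&F\\0&\pi\end{smallmatrix}\right)$, where $\tau$ is a bounded representation on $W$, $\pi$ is critical and $\sigma(\J)=0$. Let $0<\varepsilon<\frac12$.
\begin{enumerate}[(i)]
\item We have $a_n(\sigma)\lesssim n^{1/p+\varepsilon}$.
\item Let $\ell_0\colon W\to\R^N$ be linear. Suppose that its kernel $W'$ is invariant and that the quotient of $\sigma$ by $W'$ is unbounded. Then there exist $c$ and $n_0$ such that $\max_{m\leq n}\|\ell F(X_m)\|_p\geq cn^{1/2-\varepsilon}$ for all $n\geq n_0$ and all $\ell$ in a neighbourhood of $\ell_0$.
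\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_0,\ldots,Y_L$ be independent products. Independently, let $u$ be uniform on a finite set of frames for $\pi$ whose images span. For $\ell$ in a fixed bounded set define
\[u_k:=\pi(Y_{k+1}\cdots Y_L)u,\qquad x_k:=\ell\tau(Y_0\cdots Y_{k-1}),\qquad y_k:=\ell\tau(Y_0)F(Y_1\cdots Y_k).\]
Put $\Phi_k:=y_ku_k$ and $\Delta_k:=x_kF(Y_k)u_k$, and measure these two matrices in the Frobenius norm. Then $\Phi_0=0$, $\Phi_k=\Phi_{k-1}+\Delta_k$ and $\Phi_{k-1}=y_{k-1}\pi(Y_k)u_k$. By Lemma \ref{le:average}(i), $\|\Phi_k\|_p$ is comparable to $\|y_k\|_p$ and $\|\Delta_k\|_p$ is comparable to $\|x_kF(Y_k)\|_p$, with constants independent of $L$ and of the lengths.

Condition on everything except $Y_k$. Each row of $v\mapsto\|y_{k-1}v\|^{p-2}y_{k-1}v$ is a test function of order $1$ with norm at most $C\|y_{k-1}\|^{p-1}$. Since $F(\J)=0$, applying $F$ to \eqref{eq:expansion} removes all terms with $i\geq1$. Hence
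\[\big|\E\langle\|\Phi_{k-1}\|^{p-2}\Phi_{k-1},\Delta_k\rangle\big|\leq C\,\E\big[\|y_{k-1}\|^{p-1}\|x_k\|\|u_k\|^p\big]\leq C\|\Phi_{k-1}\|_p^{p-1},\]
where we used the independence of $u_k$ from $(x_k,y_{k-1})$ and H\"older's inequality. Writing $r_k:=\|\Phi_k\|_p$, we deduce from \eqref{eq:smooth} and \eqref{eq:convex} that
\begin{equation}\label{eq:steps}r_k^p\leq r_{k-1}^p+Cr_{k-1}^{p-1}+C\|\Delta_k\|_p^p,\qquad r_k^2\geq r_{k-1}^2-Cr_{k-1}+(p-1)\|\Delta_k\|_p^2.\end{equation}

For (i), take $\ell=\Id$ and $Y_0=\Id$, let the other lengths be at most $n$, and put $\phi(n):=\max_{m\leq n}\|F(X_m)\|_p$. Then $R:=\max_kr_k$ satisfies $R^p\leq CLR^{p-1}+CL\phi(n)^p$. Thus $\phi(Ln)\leq CL^{1/p}\phi(n)+CL$, and Lemma \ref{le:rec} applies.

For (ii), put $\zeta_m(\ell):=\inf_{i\geq0}\|\ell\tau(X_i)F(X_m')\|_p$, and let $Y_1,\ldots,Y_L$ have length $m$. By \eqref{eq:steps} we have $r_k^2\geq r_{k-1}^2-Cr_{k-1}+2c\zeta_m^2$. The function $t^2-Ct$ is increasing for $t\geq C/2$. So if $\zeta_m$ exceeds a suitable constant $C_L$, induction gives $r_k^2\geq ck\zeta_m^2$ for all $k\leq L$. Taking the infimum over the length of $Y_0$, we get $\zeta_{Lm}\geq c'L^{1/2}\zeta_m$. Fix $L\geq2$ with $c'L^\varepsilon\geq1$. Then
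\begin{equation}\label{eq:iterate}\zeta_m(\ell)>C_L\quad\Longrightarrow\quad\|\ell F(X_{L^jm})\|_p\geq\zeta_{L^jm}(\ell)\geq L^{j(1/2-\varepsilon)}C_L\ \text{ for all }j\geq0.\end{equation}
Let $W_0/W'$ be the largest contracting subrepresentation of $W/W'$. The quotient of $\sigma$ by $W_0$ is unbounded by Lemma \ref{le:ext}. Since $\|\ell_0w\|\geq c\dist(w,W_0)$, Lemma \ref{le:average}(i) for $W/W_0$ gives $\zeta_m(\ell_0)\geq c\|F(X_m)\bmod W_0\|_p$, which is unbounded. So $\zeta_m(\ell_0)>C_L$ for some $m$. For this $m$ the function $\zeta_m$ is Lipschitz, so \eqref{eq:iterate} applies throughout a neighbourhood of $\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
Apply \S\ref{ss:grading}, giving $\I$ and $\J$ the degrees $\frac1p$ and $1$. Choose a nonzero product $x_1\cdots x_k$, with $k_1$ factors from $\I$ and $k_2$ from $\J$, such that $k_1/p+k_2$ is the top degree $\gamma$. Then $k=k_1+k_2\leq d-1$. If $k=0$ then $\I=0$ and $a_n\simeq1$, so we assume $k\geq1$.

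Let $V:=\A/(\I^2+\J)=\A/\A_{(1/p)+}$. Let $W\subseteq V'$ be the preimages in $V$ of the two subspaces which define the core of $\A/\I$. Then $W$ is bounded by Lemma \ref{le:ext}, and $V/V'$ is contracting. By Theorem \ref{th:bounded}, $V'$ is a finite sum of invariant subspaces $U\supset W$ such that $U/W$ is critical. Lemma \ref{le:two} applies to each $U$.

Let $\kappa>1$. Lemmas \ref{le:two}(i) and \ref{le:ext} give $\phi_{1/p}(n)\lesssim n^{\kappa/p}$. Every larger element of $\Gamma$ is at least $1$, because $2/p>1$. Lemma \ref{le:cut} therefore gives $\phi_\alpha(n)\lesssim n^{\kappa\alpha}$ for all $\alpha$ by induction. This proves the upper bound.

For $f\in G_{1/p}^*$ define a linear map on $V$ by $\ell_f(v):=(f(b_iv))_i$. Its kernel is invariant. If $f\neq0$ then $\I$ does not annihilate $V/\ker\ell_f$, which is therefore unbounded. By Lemma \ref{le:ext} the image of some $U$ in this quotient is unbounded, and hence so is $U/(W\cap\ker\ell_f)$. Thus Lemma \ref{le:two}(ii) applies to $U$ with $\ell_0=\ell_f|_W$. The corner block $F$ of $U$ satisfies $\|\ell_{f'}F(X_m)\|_p\leq C(|f'|_m+\|f'\|)$ for every $f'\in G_{1/p}^*$. Covering the unit sphere by finitely many neighbourhoods, we conclude that
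\[|f|_{\leq n}\geq cn^{1/2-\varepsilon}\|f\|\qquad(f\in G_{1/p}^*,\ n\geq1).\]

For each factor $x_i$ from $\I$, the Hahn--Banach theorem now gives $y_i\in CK_{\leq n}$ with $y_i^{(1/p)}=n^{1/2-\varepsilon}x_i^{(1/p)}$. The component $y_i^{(0)}$ is bounded and so lies in $CK_0$; subtracting it, we may assume $y_i\in\I$. For each factor from $\J$ put $y_i:=nx_i$, which lies in $CK_{\leq n}$ by Lemma \ref{le:drift}. Since $\A_{\gamma+}=0$,
\[n^{k_1(1/2-\varepsilon)+k_2}x_1\cdots x_k=y_1\cdots y_k\in CK_{\leq kn}.\]
The lower bound follows from Lemma \ref{le:K}, as $\varepsilon$ is arbitrary.
\end{proof}

\section{Examples and the set of exponents}\label{se:examples}

Let $\mathscr E(p,d)$ be the set of all $\gamma$ such that $a_n\simeq n^\gamma$ for some probability measure on $M_d(\R)$. Recall the set $\Lambda_p$ from \eqref{eq:Lambda}.

\begin{theorem}\label{th:exponents}
For every $1<p<\infty$ and $d\geq1$, the set $\mathscr E(p,d)$ consists of the sums of at most $d-1$ elements of $\Lambda_p$. Each such exponent is attained by a finitely supported measure, in dimension $d$ if $p\geq2$ and in some dimension if $p<2$. Moreover there is a set of three $3\times3$ matrices whose uniform measure satisfies $a_n\simeq\sqrt{n\log2n}$ for every $1<p<2$.
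\end{theorem}

For $p<2$ we need to produce heavy tails from finitely many matrices.

\begin{lemma}\label{le:heavy}
Let $1<p<2$, $\frac12\leq\beta<\frac1p$ and $\lambda:=3^\beta$. The uniform measure on
\[M_0:=\begin{pmatrix}1&0&0\\0&\lambda&0\\0&0&1\end{pmatrix},\qquad M_\pm:=\begin{pmatrix}1&\pm1&0\\0&0&1\\0&0&1\end{pmatrix}\]
satisfies $a_n\simeq n^\beta$ if $\beta>\frac12$, and $a_n\simeq\sqrt{n\log2n}$ if $\beta=\frac12$.
\end{lemma}
\begin{proof}
Every entry of $X_n$ other than the top right one has modulus at most $\lambda^k$, where $k$ is the length of the initial or the final run of $M_0$. These entries are bounded in $L^p$ because $\lambda^p<3$. The top right entry is $\sum_{i\leq\nu_n}\pm\lambda^{k_i}$, where the $k_i$ count the copies of $M_0$ between consecutive occurrences of $M_\pm$. The $k_i$ are independent with $\mathbb P(k_i=k)=\frac233^{-k}$. Also $\nu_n\leq n$, $\mathbb P(\nu_n\geq n/2)\to1$, and the signs are independent of these variables. By Khintchine's inequality it suffices to show that
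\[\E\Big(\sum_{i\leq\nu_n}\lambda^{2k_i}\Big)^{p/2}\quad\text{is comparable for large $n$ to}\quad v_n^{p/2},\qquad v_n:=n\sum_{3^k\leq n}3^{(2\beta-1)k}.\]
Note that $v_n\gtrsim n^{2\beta}$. The terms with $3^{k_i}\leq n$ contribute at most $Cv_n^{p/2}$ by Jensen's inequality. By the subadditivity of $t\mapsto t^{p/2}$, the others contribute at most $n\sum_{3^k>n}3^{(p\beta-1)k}\lesssim n^{p\beta}$. Conversely, the sum of the terms with $i\leq n/2$ and $3^{k_i}\leq n$ has mean comparable to $v_n$ and variance at most $Cn^{2\beta}v_n\lesssim v_n^2$. By the Paley--Zygmund inequality it exceeds $cv_n$ with probability bounded away from zero, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exponents}]
Theorems \ref{th:large} and \ref{th:small} show that every exponent has the stated form. Conversely, every such sum can be written as $k_1/p+k_2/\alpha+k_3$ with $k_1+k_2+k_3\leq d-1$, where $\alpha=2$ if $p\geq2$ and $p<\alpha\leq2$ if $p<2$.

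We first realise $\beta:=k_2/\alpha+k_3$ in dimension $k_2+k_3+1$. Let $A$ be lower bidiagonal with ones on the diagonal and independent subdiagonal entries $\xi^1,\xi^2,\ldots$. The first $k_3$ of these equal $1$. The rest are random signs if $\alpha=2$, and symmetric $\alpha$-stable variables otherwise. The first column of $X_n$ satisfies $y_n^0=1$ and $y_n^i=\sum_{t=1}^n\xi_t^iy_{t-1}^{i-1}$. Thus $y_n^i=\binom ni$ for $i\leq k_3$. For $i>k_3$ and $1<q\leq p$, Khintchine's inequality or stability gives
\[\|y_n^i\|_q\simeq\Big\|\Big(\sum_{t<n}|y_t^{i-1}|^\alpha\Big)^{1/\alpha}\Big\|_q.\]
For $q=p$ this is at most $Cn^{1/\alpha}\|y_n^{i-1}\|_p$, by Doob's inequality or by monotonicity. For $q=\min\{p,2\}$ it is at least $c(\sum_{t<n}\|y_t^{i-1}\|_q^\alpha)^{1/\alpha}$, by Minkowski's inequality. Each random step therefore adds $1/\alpha$ to the exponent. The other columns have the same form with fewer steps. Hence $a_n\simeq\|X_nv\|_p\simeq n^\beta$, where $v$ is the first basis vector.

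Given any measure and vector $v$ with this last property, choose with equal probabilities between
\[2^{\frac1p}\begin{pmatrix}A&0\\0&0\end{pmatrix}\qquad\text{and}\qquad2^{\frac1p}\begin{pmatrix}0&v\\0&1\end{pmatrix}.\]
A nonzero product applies the second matrix some number of times and then only matrices of the first kind. The $p$th moment of the product, and that of its last column, are therefore comparable to $1+\sum_{m<n}m^{p\beta}\simeq n^{p\beta+1}$. This adds $1/p$ to the exponent and $1$ to the dimension, and preserves the property. Repeating it $k_1$ times and padding with zeros gives the required measure on $M_d(\R)$. It is finitely supported when $\alpha=2$.

For $p<2$, each element of $\Lambda_p$ is attained by a finitely supported measure, by Lemma \ref{le:heavy} and the three examples of \S\ref{se:prelim}. Kronecker products of independent matrices multiply the rates, as in \cite[Proposition 3.1]{VM22}, so every sum is attained too. The last statement is the case $\beta=\frac12$ of Lemma \ref{le:heavy}.
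\end{proof}

\section{Conclusions}

Among $1<p\leq\infty$, the $L^p$ marginal instability rate is comparable to a power of $n$ for every finite set of matrices precisely when $2\leq p<\infty$. In this range the analogues of both questions of Varney and Morris have complete answers. Every rate is weakly increasing and weakly upper regularly varying in their sense, and the exponents form the additive semigroup generated by $0$, $\frac1p$ and $\frac12$. Every rate is also realised by a finitely supported measure in the same dimension.

For $1<p<2$ the set of all exponents is $\bigcup_{k\geq0}[\frac k2,\frac kp]$. Theorem \ref{th:small} is less precise than Theorem \ref{th:large}, however, since it concerns the running maximum and loses a factor $n^\varepsilon$.

\begin{question}
For $1<p<2$, is $(a_n)$ always comparable to a non-decreasing sequence, and does Theorem \ref{th:small} hold with $\varepsilon=0$?
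\end{question}

We have not treated $0<p\leq1$, where neither the weighted first moments of \S\ref{se:weighted} nor the inequality \eqref{eq:convex} is available.

\begin{question}
For $0<p\leq1$, can the sequence \eqref{eq:an} be comparable to $n^\gamma$ with $0<\gamma<\frac12$?
\end{question}

\end{document}
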